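# Multi-Stage Recovery Without the Curse of Dimensionality for Kronecker Compressed Sensing with Flat Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage decoders for Kronecker compressed sensing take time exponential in the number $I$ of factor matrices. We remove this dependence for *flat* factors, whose entries all have the same modulus, as in sign matrices and partial Fourier matrices. Our decoder reads a small random part of the measurement vector, chosen in advance. Its guarantees hold in mean square for each fixed signal and noise.

For a hierarchically sparse signal with $s$ nonzeros, the decoder takes time $s^{1+\varepsilon}$, provided the restricted isometry constants of the factors are inverse-polynomially small in $I$. For an arbitrary $s$-sparse signal and factors with orthonormal columns, it reads $s^{1+\varepsilon}$ entries and takes time $s^{1.63+\varepsilon}$. For fixed $\varepsilon>0$, these bounds omit factors polynomial in $I$ and the factor size, and logarithmic in the precision. One consequence is a noise-robust sparse Fourier transform, for power-of-two side lengths and any dimension, whose time is strongly subquadratic in $s$. Flatness cannot be dropped: Gaussian factors can force exponentially many reads even for $s=1$.

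## 1 Introduction

Kronecker compressed sensing (KCS) asks for a sparse vector $x$ given

$$y=Hx+e,\qquad H=H_1\otimes\cdots\otimes H_I,\qquad H_j\in\mathbb C^{M_j\times N_j}. \tag{1}$$

Put $N=\max_jN_j$. The main computational obstacle is that $x$ has up to $N^I$ coordinates.

Anonymous (n.d.) observes that each factor senses one level of a hierarchy of blocks, and decodes these levels in turn. With $M_j=M$, that multi-stage recovery (MSR) algorithm lowers the cost from $(MN)^I$ to $MN^I$. This is still exponential in $I$, even for one nonzero. So is the cost of any method that reads all of $y$.

We show that the cost can be governed by the sparsity instead. Call $H_j$ *flat* if all its entries have modulus $M_j^{-1/2}$. Our contributions are as follows, with the same omitted factors as in the abstract.

- *Structured sparsity:* For flat factors with sufficiently small restricted isometry constants (RICs), we recover hierarchical and Kronecker-supported signals in time $s^{1+\varepsilon}$. The exponent is optimal up to $\varepsilon$. Under a similar RIC condition, standard sparsity takes time polynomial in $s$, $I$ and $N$ (Theorem 1).
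- *Arbitrary supports:* For flat factors with orthonormal columns, $s^{1+\varepsilon}$ reads and $s^{1.63+\varepsilon}$ time suffice. At any fixed relative accuracy, the time is also $s^{1+\varepsilon}$ (Theorem 2). This covers multidimensional Fourier transforms with power-of-two side lengths (Corollary 1).
- *A separation between ensembles:* For Gaussian factors and adversarial noise, any stable decoder needs exponentially many reads (Theorem 3). Gaussian and sign factors therefore behave very differently, although they satisfy the same RIC bounds.

Our assumptions are stronger than those of MSR, which needs neither flatness nor RICs that decrease with $I$. Our constants are large, so the gain is asymptotic.

**Related works:** KCS was formalized by Duarte & Baraniuk (2012). The decoders of Caiafa & Cichocki (2013), Friedland et al. (2014), Roth et al. (2020) and Anonymous (n.d.) process the whole measurement tensor.

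Finding large coefficients by extending prefixes goes back to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Potts & Volkmer (2016) use a similar dimension-by-dimension search. The closest results for general product systems are the sparse harmonic transforms of Choi, Iwen & Krahmer (2021) and Choi, Iwen & Volkmer (2021). They score prefixes on a product of two random sample sets, and their sample bounds are cubic in $s$. They also cover bounded systems that are not flat. We use their type of score, but on a product of many small sample sets matched to the hierarchy of the support. This lets all prefixes share both samples and arithmetic.

For Fourier transforms, time nearly linear in $s$ is known in one dimension (Hassanieh et al., 2012) and on the Boolean cube (see Cheraghchi & Indyk, 2017). In any dimension, Nakos et al. (2019) use nearly linearly many samples, but take time at least linear in the ambient size. For general power-of-two side lengths, Kapralov et al. (2019) obtain dimension-independent time cubic in $s$ for exactly sparse signals. Bringmann et al. (2023) obtain almost quadratic time for exactly sparse signals, and cubic time under restrictions on the noise. These are the best bounds we know of. They also prove a conditional quadratic lower bound for evaluating a sparse Fourier sum at arbitrary points, a step their approach requires. Our sample points form product sets, to which that lower bound does not apply.

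**Notation and preliminaries:** We write $\operatorname{avg}$ for a uniform average over a finite set or multiset, and $\mathbb E$ for expectation over the decoder's randomness. Vectors carry the Euclidean norm. For functions, $\|G\|^2=\operatorname{avg}_m\|G(m)\|^2$. The vector $v_S$ equals $v$ on $S$ and vanishes elsewhere. The RIC $\delta_t(B)$ is the least $\delta$ such that $|\|Bv\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $v$ with at most $t$ nonzeros. Time counts arithmetic operations, comparisons, random draws, and accesses to entries of $y$ or of a factor.

## 2 Hierarchical View of Subsampled Kronecker Measurements

**Prefix tree:** Index the columns of $H$ by $n=(n_1,\dots,n_I)$ and its rows by $m=(m_1,\dots,m_I)$. The prefixes $n_{\le j}$ form a tree, with mode $1$ at the top.

We allow each factor to depend on the preceding prefix, as in the hierarchical operators of Flinth et al. (2020):

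$$H(m,n)=\prod_{j=1}^I H_j^{\,n_{<j}}(m_j,n_j). \tag{2}$$

Equation 1 is the case without this dependence. Except in Theorem 3, all factors are flat.

If a prefix $\gamma$ of length $j$ extends a prefix $\alpha$ of length $a$, define

$$\psi_{\gamma|\alpha}(m_{a+1},\dots,m_j)=\prod_{i=a+1}^j\sqrt{M_i}\,H_i^{\gamma_{<i}}(m_i,\gamma_i),\qquad \psi_\gamma=\psi_{\gamma|\emptyset}.$$

These functions have modulus one, and $\psi_\gamma=\psi_\alpha\psi_{\gamma|\alpha}$. Define the function $f(m)=(\prod_jM_j)^{1/2}y_m$. Then

$$\|f\|=\|y\|,\qquad (H^*y)_n=\operatorname{avg}f\overline{\psi_n}.$$

A set of prefixes of equal length is *$\mathbf t$-branching* if, in the tree it generates, each node of length $j-1$ has at most $t_j$ children. A vector is *$\mathbf s$-hierarchically sparse* if its support is $\mathbf s$-branching. This includes *Kronecker-supported* vectors, whose supports have the form $S_1\times\dots\times S_I$ with $|S_j|\le s_j$.

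For a given $\mathbf t$, put

$$\theta_j=\max_\gamma\delta_{t_j}(H_j^\gamma),\qquad \Delta(\mathbf t)=\sum_{j=1}^I\theta_j.$$

The following is the known hierarchical isometry bound (Roth et al., 2020; Flinth et al., 2020; Anonymous, n.d., Theorem 1), together with its adjoint.

**Lemma 1.** *Let $\Delta(\mathbf t)\le1/2$. Let $\Lambda$ be a $\mathbf t$-branching set of length-$j$ extensions of a prefix $\alpha$ of length $a$. For every vector $v$ and every function $G$ with values in a finite-dimensional Hilbert space,*

$$\prod_{i=a+1}^j(1-\theta_i)\,\|v\|^2\le\Big\|\sum_{\gamma\in\Lambda}v_\gamma\psi_{\gamma|\alpha}\Big\|^2\le\prod_{i=a+1}^j(1+\theta_i)\,\|v\|^2,$$

$$\sum_{\gamma\in\Lambda}\big\|\operatorname{avg}G\,\overline{\psi_{\gamma|\alpha}}\big\|^2\le\prod_{i=a+1}^j(1+\theta_i)\,\|G\|^2. \tag{3}$$

*The upper product is at most $1+2\Delta(\mathbf t)\le2$, and the lower product is at least $1-\Delta(\mathbf t)$.*

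**Merging levels:** Oversampling each mode by even a constant costs a factor exponential in $I$. We therefore merge consecutive modes into a few blocks, and oversample once per block.

**Definition 1 (Shape).** *A shape consists of cuts $0=a_0<a_1<\dots<a_r=I$ and positive integer widths $k_1,\dots,k_r$. Block $l$ contains the modes in $(a_{l-1},a_l]$. A set has this shape if each of its prefixes of length $a_{l-1}$ has at most $k_l$ extensions of length $a_l$ in its tree.*

Given consecutive blocks, a *random grid* is a product $P_1\times\dots\times P_r$. The multiset $P_l$ consists of $p_l$ uniform samples of the row indices in block $l$, and all samples are independent. The next lemma shows that $p_l$ need only be proportional to $k_l$. It requires no pointwise bound on the sampled function.

**Lemma 2.** *Let $\Delta(\mathbf t)\le1/2$. Divide modes $1,\dots,j$ into consecutive blocks, and let $\Gamma$ be a random grid with $p_l$ samples in block $l$. Fix a $\mathbf t$-branching set $\Lambda$ of length-$j$ prefixes with widths at most $k_l$, where $\rho=\sum_lk_l/p_l\le1$. For a fixed Hilbert-space-valued function $G$ of these modes, put*

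$$c_\gamma=\operatorname{avg}G\overline{\psi_\gamma},\qquad \tilde c_\gamma=\operatorname{avg}_\Gamma G\overline{\psi_\gamma}.$$

*Then*

$$\mathbb E\sum_{\gamma\in\Lambda}\|\tilde c_\gamma\|^2\le6\|G\|^2,\qquad \mathbb E\sum_{\gamma\in\Lambda}\|\tilde c_\gamma-c_\gamma\|^2\le4\rho\|G\|^2.$$

An arbitrary support can be split into a few sets with economical shapes. This is a tree version of a standard uniformization argument (compare Alon et al., 2007).

**Lemma 3.** *Let $k\ge2$ and $R\ge1$ be integers. There is an explicit list of $J\le(2I\log_2(2k))^{R+1}$ shapes, each satisfying*

$$r\le R+1,\qquad \max_lk_l\le Nk^{1/R},\qquad \prod_lk_l\le2^{R+1}k,$$

*with the following property. Every set of at most $k$ column indices can be partitioned into possibly empty sets $S^1,\dots,S^J$, where $S^\tau$ has the $\tau$th shape.*

## 3 Subsampled Multi-Stage Recovery Algorithm

Fix a shape, branching numbers $\mathbf d$, and an integer oversampling factor $A\ge\max(I,2)$. Put

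$$\bar k=\prod_lk_l,\qquad w=\max_lk_l,\qquad p_l=A^2k_l,\qquad q=A^2wN.$$

We use independent random grids $\Gamma_0,\dots,\Gamma_I$. The grid $\Gamma_0$ has $p_l$ samples in block $l$.

For a mode $j$ in block $l$, the grid $\Gamma_j$ splits that block into $(a_{l-1},j]$ and $(j,a_l]$. Each nonempty part receives $q$ samples, and every other block $i$ receives $p_i$ samples. Thus $\Gamma_j=\Gamma_j^-\times\Gamma_j^+$, where $\Gamma_j^-$ covers the modes up to $j$. The *score* $\sigma(\gamma)\ge0$ of a prefix of length $j$ is given by

$$\sigma(\gamma)^2=\operatorname{avg}_{z\in\Gamma_j^+}\Big|\operatorname{avg}_{u\in\Gamma_j^-}f(u,z)\overline{\psi_\gamma(u)}\Big|^2. \tag{4}$$

As in MSR, the later modes supply multiple measurement vectors for the earlier ones.

**Algorithm 1 (One pass).** Start with $\Lambda_0=\{\emptyset\}$.

1. For $j=1,\dots,I$, with $j$ in block $l$:
   - Compute the scores of all children of members of $\Lambda_{j-1}$.
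   - Under each member of $\Lambda_{j-1}$, keep the $Ad_j$ children with the highest scores.
   - Under each prefix of length $a_{l-1}$, keep the $Ak_l$ survivors with the highest scores. These form $\Lambda_j$.
2. Output $\Lambda=\Lambda_I$ and the vector $g$ with $g_n=\operatorname{avg}_{\Gamma_0}f\overline{\psi_n}$ for $n\in\Lambda$ and $g_n=0$ otherwise.

When fewer candidates are available than requested, all are kept.

The outer loop is iterative hard thresholding with an approximate search step, in the spirit of Hegde et al. (2015). Let $\mathcal L$ be a nearest-point projection onto the sparsity model.

**Algorithm 2 (Recovery).** The input includes a list of shapes and a number $T$ of rounds. Start with $x^0=0$.

1. For $i=0,\dots,T-1$:
   - Run Algorithm 1 on $y-Hx^i$ for each shape, with fresh grids.
   - Merge the outputs into one vector $g$, taking $g_n$ from the first run whose list contains $n$.
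   - Set $x^{i+1}=\mathcal L(x^i+g)$.
2. Output $\hat x=x^T$.

Vectors are stored through their prefix trees, and residuals are computed only on the grids. The grids do not depend on the data, so the other entries of $y$ need never be acquired.

**Complexity:** The product structure lets us compute all scores together, one block at a time.

**Lemma 4.** *Algorithm 1 takes time $A^{O(r)}(wN)^3\bar k$, including its reads. If the support of $v$ has the given shape, then $Hv$ can be evaluated on all the grids within the same bound.*

## 4 Unified Analysis for the Sparsity Models

One pass captures the correlations of $y$ on any fixed set of the given shape. No assumption on $y$ is needed.

**Proposition 1.** *Suppose $\Delta(A\mathbf d)\le1/2$. Fix $y$ and a $\mathbf d$-branching set $S$ of the given shape, and let $c=H^*y$. Algorithm 1 returns an $A\mathbf d$-branching list $\Lambda$ and a vector $g$ with*

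$$\mathbb E\|g-c_{S\cup\Lambda}\|^2\le\frac{24I}{\sqrt A}\,\|y\|^2.$$

In the next two theorems, $x$ and $e$ are fixed before the grids are drawn, and $e$ is otherwise arbitrary. We take $0<\varepsilon\le1$. The recovery guarantee is

$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le2^{-T}\|x\|+7\|e\|. \tag{5}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for flat factors, with suitable parameters in Algorithm 2.*

*(a) Let $x$ be $\mathbf s$-hierarchically sparse, and put $s=\prod_js_j$. If $\Delta(C_0I^2\mathbf s)\le1/20$, then Equation 5 is achieved with reads and time at most*

$$T\,(2I)^{O(1/\varepsilon)}N^6s^{1+\varepsilon}.$$

*(b) Let $x$ be $s$-sparse. If $\Delta(\mathbf t)\le1/20$ for $t_j=C_0I^2s$, then Equation 5 is achieved with reads and time at most $T(2I)^{O(1)}N^3s^4$.*

Independent random sign factors satisfy the hypothesis of (a) with high probability when $M_j\ge CI^4s_j\log(2IN_j)$, by the usual RIC bound (Foucart & Rauhut, 2013, Chapter 9). The factors may thus be strongly undercomplete in their rows, and $M_j$ does not enter the cost.

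The exponent in (a) cannot be below one. For independent Gaussian values on a known support of size $s$, reading $s/2$ entries leaves at least half of the expected energy undetermined.

**Theorem 2.** *Let the factors be flat with orthonormal columns, and let $x$ be any $s$-sparse vector. Put $F=(2I\log_2(2s))^{O(1/\varepsilon^2)}N^6$.*

*(a) Algorithm 2 achieves Equation 5 with $TFs^{1+\varepsilon}$ reads and time $TFs^{1.63+\varepsilon}$.*

*(b) For $0<\eta\le1$, one round with reads and time $F\eta^{-O(1/\varepsilon)}s^{1+\varepsilon}$ achieves*

$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le\eta\|x\|+3\|e\|.$$

In Theorem 2 we have $M_j\ge N_j$, so all compression comes from subsampling. In return, $s$ may be much larger than $N$.

**The role of flatness:** Without flatness, noise can hide the signal from almost every entry.

**Theorem 3.** *In Equation 1, suppose the average modulus along every row and every column of each $\sqrt{M_j}H_j$ is at most $\lambda<1$. Consider any decoder, possibly adaptive and randomized, that reads at most $\lambda^{-I}/2$ entries. There are a $1$-sparse unit vector $x$ and noise with $\|e\|^2\le\lambda^I$ such that $\mathbb E\|\hat x-x\|^2\ge1/2$.*

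A standard Gaussian variable has mean modulus $\sqrt{2/\pi}<0.8$. By concentration and a union bound, factors with independent $\mathcal N(0,1/M_j)$ entries satisfy the hypothesis with $\lambda=0.9$ and high probability, once $\min(M_j,N_j)\ge C\log(2IM_jN_j)$ for every $j$.

## 5 Application to Sparse Fourier Transforms

The radix-two Cooley–Tukey factorization has the form of Equation 2. On $\mathbb Z_{2^a}$, write a frequency as $\xi=\sum_{j=1}^an_j2^{j-1}$ and a time as $t=\sum_{j=1}^am_j2^{a-j}$, with binary digits. Then

$$2^{-a/2}e^{2\pi\mathrm i\xi t/2^a}=\prod_{j=1}^a\frac{(-1)^{m_jn_j}}{\sqrt2}\exp\!\Big(2\pi\mathrm i\,m_j\frac{\xi\bmod2^{j-1}}{2^j}\Big).$$

For fixed $n_{<j}$, the $j$th factor is a flat unitary $2\times2$ matrix. Concatenating these factorizations handles any number of dimensions.

**Corollary 1.** *Let $\mathcal G$ be a product of any number of cyclic groups of power-of-two order. Let $X$ be the unitary Fourier transform of an arbitrary $y\in\mathbb C^{\mathcal G}$. A randomized algorithm with nonadaptive samples returns an $s$-sparse $\hat x$ such that*

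$$\big(\mathbb E\|\hat x-X\|^2\big)^{1/2}\le8\min_{\|v\|_0\le s}\|X-v\|+2^{-T}\|X\|.$$

*Up to the factor $T(2\log_2|\mathcal G|)^{O(1/\varepsilon^2)}$, it uses $s^{1+\varepsilon}$ samples and time $s^{1.63+\varepsilon}$.*

*Proof.* Apply Theorem 2(a) with $N=2$ and $I=\log_2|\mathcal G|$. Take $x$ to be a best $s$-term approximation of $X$, and $e=H(X-x)$. Then use the triangle inequality. ∎

## 6 Conclusion

Merging levels of the Kronecker hierarchy and sampling on matched product grids removes the exponential cost of multi-stage recovery for flat factors with small RICs. For hierarchical sparsity, the resulting time is almost linear in the number of nonzeros.

For arbitrary supports and orthonormal flat factors, we obtain almost linear time at fixed relative accuracy, but not at high precision. The only step that exceeds this bound is evaluating the current estimate on grids of a different shape. Whether that step can be accelerated or avoided remains open.

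## References

N. Alon, I. Newman, A. Shen, G. Tardos, and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 2007.

Anonymous. Hierarchical multi-stage recovery framework for Kronecker compressed sensing. Manuscript under double-blind review, n.d.

K. Bringmann, M. Kapralov, M. Makarov, V. Nakos, A. Yagudin, and A. Zandieh. Traversing the FFT computation tree for dimension-independent sparse Fourier transforms. *SODA*, 2023.

C. F. Caiafa and A. Cichocki. Computing sparse representations of multidimensional signals using Kronecker bases. *Neural Computation*, 2013.

M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *ACM Transactions on Algorithms*, 2017.

B. Choi, M. Iwen, and F. Krahmer. Sparse harmonic transforms: A new class of sublinear-time algorithms for learning functions of many variables. *Foundations of Computational Mathematics*, 2021.

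B. Choi, M. Iwen, and T. Volkmer. Sparse harmonic transforms II: Best $s$-term approximation guarantees for bounded orthonormal product bases in sublinear-time. *Numerische Mathematik*, 2021.

M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Transactions on Image Processing*, 2012.

A. Flinth, B. Groß, I. Roth, J. Eisert, and G. Wunder. Hierarchical isometry properties of hierarchical measurements. arXiv:2005.10379, 2020.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

S. Friedland, Q. Li, and D. Schonfeld. Compressive sensing of sparse tensors. *IEEE Transactions on Image Processing*, 2014.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 2015.

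M. Kapralov, A. Velingker, and A. Zandieh. Dimension-independent sparse Fourier transform. *SODA*, 2019.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

F. Le Gall. Faster algorithms for rectangular matrix multiplication. *FOCS*, 2012.

V. Nakos, Z. Song, and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.

M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. *ESA*, 2004.

D. Potts and T. Volkmer. Sparse high-dimensional FFT based on rank-1 lattice sampling. *Applied and Computational Harmonic Analysis*, 2016.

I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. *IEEE Transactions on Signal Processing*, 2020.

## A Proof of Lemma 1

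We use induction on $j-a$; the case $j=a$ is trivial. Group the terms by the child $\alpha'$ of $\alpha$ that they extend:

$$\sum_\gamma v_\gamma\psi_{\gamma|\alpha}(m,z)=\sum_{\alpha'}\psi_{\alpha'|\alpha}(m)\,F_{\alpha'}(z),\qquad F_{\alpha'}=\sum_{\gamma\text{ extending }\alpha'}v_\gamma\psi_{\gamma|\alpha'}.$$

There are at most $t_{a+1}$ such children. For fixed $z$, the average squared modulus over $m$ therefore lies between $(1\mp\theta_{a+1})\sum_{\alpha'}|F_{\alpha'}(z)|^2$. Average over $z$ and apply the induction hypothesis to each $F_{\alpha'}$.

For scalar $G$, Equation 3 follows because an operator and its adjoint have the same norm. For general $G$, sum over an orthonormal basis of the Hilbert space.

Finally, $\prod(1+\theta_i)\le e^\Delta\le1+2\Delta$ and $\prod(1-\theta_i)\ge1-\Delta$. ∎

## B Proof of Lemma 2

Let $B_l\ge1$ be the product of $1+\theta_i$ over block $l$, so that $\prod_lB_l\le2$. For a prefix $\alpha$ of $\Lambda$ that ends with block $l$, let

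$$G_\alpha=\operatorname{avg}_{u\in P_1\times\dots\times P_l}G(u,\cdot)\overline{\psi_\alpha(u)}.$$

This is a function of the later modes. Put $E_l=\mathbb E\sum_\alpha\|G_\alpha\|^2$, so that $E_0=\|G\|^2$.

Suppose $\alpha$ ends with block $l-1$ and $\alpha'$ extends it through block $l$. Then

$$G_{\alpha'}=\operatorname{avg}_uG_\alpha(u,\cdot)\overline{\psi_{\alpha'|\alpha}(u)}+D_{\alpha'},$$

where the average runs over all row indices of block $l$, and $D_{\alpha'}$ is the sampling error. Condition on $P_1,\dots,P_{l-1}$. The error has mean zero. Since $|\psi_{\alpha'|\alpha}|=1$, its expected squared norm is at most $\|G_\alpha\|^2/p_l$.

Each $\alpha$ has at most $k_l$ extensions. Applying Equation 3 to the exact averages gives

$$E_l\le(B_l+k_l/p_l)E_{l-1}\le B_l(1+k_l/p_l)E_{l-1}. \tag{6}$$

After the last block, this is at most $2e^\rho\|G\|^2\le6\|G\|^2$, which is the first claim.

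For the second claim, define $c_\gamma^{(l)}$ by using sample averages in the first $l$ blocks and exact averages in the others. These vectors form a martingale from $c$ to $\tilde c$. If $\alpha'$ is the prefix of $\gamma$ through block $l$, then

$$c_\gamma^{(l)}-c_\gamma^{(l-1)}=\operatorname{avg}D_{\alpha'}\overline{\psi_{\gamma|\alpha'}}.$$

By Equations 3 and 6,

$$\mathbb E\sum_\gamma\|c_\gamma^{(l)}-c_\gamma^{(l-1)}\|^2\le\Big(\prod_{i>l}B_i\Big)\frac{k_l}{p_l}E_{l-1}\le2\,\frac{k_l}{p_l}\prod_{i<l}\Big(1+\frac{k_i}{p_i}\Big)\|G\|^2.$$

Martingale increments are orthogonal, and these bounds telescope. Their sum is at most $2(e^\rho-1)\|G\|^2\le4\rho\|G\|^2$. ∎

## C Proof of Lemma 3

Let $|S|\le k$ and $b=k^{1/R}>1$. For a nonempty prefix $\gamma$, let $\nu(\gamma)$ be the number of elements of $S$ extending it. Set $\nu(\emptyset)=k$.

For each $n\in S$, define cuts as follows. Given $a_{l-1}<I$, let $a_l$ be the least $a>a_{l-1}$ with

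$$\nu(n_{\le a})\le\nu(n_{\le a_{l-1}})/b,$$

or let $a_l=I$ if there is none. Every cut except possibly the last divides $\nu$ by at least $b$. Hence $r\le R+1$.

Put $h_l=\lfloor\log_2\nu(n_{\le a_l})\rfloor$, and call $(a_l,h_l)_{l=1}^r$ the *type* of $n$. The $h_l$ are nonincreasing, with $h_0=\lfloor\log_2k\rfloor$ and $h_r=0$. There are at most $(2I\log_2(2k))^{R+1}$ such sequences, and they can be listed without knowing $S$. To each, assign its cuts and the widths

$$k_l=\min\{2^{h_{l-1}-h_l+1},\lfloor bN\rfloor\}.$$

These widths satisfy the stated bounds, since the exponents telescope.

Partition $S$ by type. Within one part, consider a prefix $\alpha$ of length $a_{l-1}$ and its extensions of length $a_l$. We bound their number in two ways.

First, each extension has $\nu\ge2^{h_l}$, while $\nu(\alpha)<2^{h_{l-1}+1}$. There are therefore at most $2^{h_{l-1}-h_l+1}$ of them.

Second, the parent of each extension either equals $\alpha$ or has $\nu>\nu(\alpha)/b$. There are at most $b$ such parents, and so at most $bN$ extensions.

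Thus each part has its assigned shape. ∎

## D Proof of Lemma 4

Each grid has at most $Q=q^2A^{2r}\bar k$ points. We compute the inner averages in Equation 4 one block at a time. After each block, we store one array on the remaining grid for every prefix reached.

The number of multiplications for a block is the number of prefixes at its end, times the size of the grid on that block and all later ones.

Let $j$ lie in block $l$. For a block $i<l$, this number is at most

$$\Big(\prod_{i'\le i}Ak_{i'}\Big)\,q^2\prod_{i'\ge i}p_{i'}\le qQ.$$

For the part $(a_{l-1},j]$, there are at most $Ak_lN\prod_{i<l}Ak_i$ candidates. The remaining grid has at most $q^2\prod_{i>l}p_i$ points, so the bound $qQ$ holds again. It also holds for each block of $\Gamma_0$.

Each multiplier $\psi_{\alpha'|\alpha}(u)$ costs $O(I)$ operations, and selection takes linear time. Summing over blocks and grids gives $O(I^3qQ)$. This is $A^{O(r)}(wN)^3\bar k$, because $A\ge\max(I,2)$.

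To evaluate $Hv$, sweep through the blocks in reverse. Start with the values of $v$ at the leaves and use

$$F_\alpha(u,z)=\sum_{\alpha'}\psi_{\alpha'|\alpha}(u)F_{\alpha'}(z).$$

The cost of each block is given by the same product as before. There are at most $\prod_{i\le l}k_i$ prefixes of any given length inside block $l$, so that product is at most $qQ$. ∎

## E Proof of Proposition 1

Normalize $\|y\|=1$. By construction, $\Lambda_j$ is $A\mathbf d$-branching and has widths at most $Ak_l$. Lemma 1 gives $\|c_S\|^2\le2$.

Fix a stage $j$ in block $l$, and condition on the grids of the earlier stages. Then $\Lambda_{j-1}$ is fixed. Let $\mathcal D$ be the set of length-$j$ prefixes of $S$ whose parents lie in $\Lambda_{j-1}$ but which are not in $\Lambda_j$.

**Step 1: Discarded prefixes have small scores.** Let $\Lambda'$ be the set that survives the first pruning, and put $W=\sum_{\gamma\in\Lambda'}\sigma(\gamma)^2$.

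Under each parent, the first pruning discards at most $d_j$ prefixes of $S$. Each has a score no larger than that of any of the $Ad_j$ retained children. Their squared scores therefore total at most $W/A$.

Under each prefix of length $a_{l-1}$, the second pruning discards at most $k_l$ prefixes of $S$. If it discards any, it retains $Ak_l$ candidates with scores at least as large. This contributes at most another $W/A$, so

$$\sum_{\gamma\in\mathcal D}\sigma(\gamma)^2\le2W/A. \tag{7}$$

**Step 2: The total score is bounded.** Let $\alpha$ range over the prefixes of $\Lambda_{j-1}$ of length $a_{l-1}$. Average $f\overline{\psi_\alpha}$ over the first $l-1$ sample sets of $\Gamma_j$, and restrict the modes after $j$ to $\Gamma_j^+$. This gives a function $G_\alpha$ of the modes in $(a_{l-1},j]$, with values in $L^2(\Gamma_j^+)$.

Each point of $\Gamma_j^+$ is uniform and independent of the earlier sample sets. We may therefore apply the first bound of Lemma 2, viewing $f$ as a function of the first $l-1$ blocks with values in the space of functions of the remaining modes. Here $\rho=(l-1)/A\le1$, so

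$$\mathbb E\sum_\alpha\|G_\alpha\|^2\le6.$$

Let $U$ be the $q$ samples for $(a_{l-1},j]$. For a candidate $\gamma$ extending $\alpha$,

$$\sigma(\gamma)=\big\|\operatorname{avg}_UG_\alpha\overline{\psi_{\gamma|\alpha}}\big\|.$$

Split this sample average into its exact average and its error.

The set $\Lambda'$ depends on $U$, but it is always $A\mathbf d$-branching. Equation 3 thus bounds the squared norms of the exact averages, summed over the members of $\Lambda'$ under $\alpha$, by $2\|G_\alpha\|^2$.

For the errors, sum over all candidates under $\alpha$. There are at most $Ak_lN\le q$ of them, and this set does not depend on $U$. Each error has expected squared norm at most $\|G_\alpha\|^2/q$. Consequently,

$$\mathbb EW\le2(2+1)\,\mathbb E\sum_\alpha\|G_\alpha\|^2\le36. \tag{8}$$

**Step 3: Small scores imply a small loss.** Let $\tilde c_n=\operatorname{avg}_{\Gamma_j}f\overline{\psi_n}$. The grid $\Gamma_j$ has at most $I$ nonempty blocks. In each, the width of $S$ is at most $A^{-2}$ times the sample size. Lemma 2 gives

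$$\mathbb E\|(\tilde c-c)_S\|^2\le4I/A^2\le4/A. \tag{9}$$

For a length-$j$ prefix $\gamma$ of $S$, let $S_\gamma$ be the elements of $S$ extending it, and set

$$\phi_\gamma=\sum_{n\in S_\gamma}c_n\psi_{n|\gamma},\qquad b_\gamma^2=\operatorname{avg}_{\Gamma_j^+}|\phi_\gamma|^2.$$

The functions $\phi_\gamma$ are deterministic. By Lemma 1,

$$\mathbb E\sum_\gamma b_\gamma^2=\sum_\gamma\|\phi_\gamma\|^2\le2\|c_S\|^2\le4. \tag{10}$$

The sum $\sum_{n\in S_\gamma}\tilde c_n\overline{c_n}$ is the inner product, on $\Gamma_j^+$, of the inner average in Equation 4 with $\phi_\gamma$. Its modulus is therefore at most $\sigma(\gamma)b_\gamma$. It follows that

$$\sum_{\gamma\in\mathcal D}\sum_{n\in S_\gamma}|c_n|^2\le\|c_S\|\,\|(\tilde c-c)_S\|+\sum_{\gamma\in\mathcal D}\sigma(\gamma)b_\gamma.$$

By the Cauchy–Schwarz inequality and Equations 7–10, the expectation of the right side is at most

$$\sqrt2\sqrt{4/A}+2\sqrt{72/A}\le20/\sqrt A.$$

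**Step 4: Summing the errors.** Every element of $S\setminus\Lambda$ is lost at exactly one stage. Hence $\mathbb E\|c_{S\setminus\Lambda}\|^2\le20I/\sqrt A$.

The grid $\Gamma_0$ is independent of $\Lambda$. Lemma 2 with $\rho=r/A$ gives $\mathbb E\|(g-c)_\Lambda\|^2\le4I/A$. Adding the two bounds proves the proposition. ∎

## F Proofs of Theorems 1 and 2

**Convergence.** Suppose Algorithm 2 uses $J$ shapes. Condition on $x^i$, and put $v=x-x^i$ and $S=\operatorname{supp}v$. Let $\Lambda$ be the union of the lists produced in this round. In each case below we will check three facts:

1. $S$ is $\mathbf d$-branching and splits into sets $S^1,\dots,S^J$ having the listed shapes.
2. $S\cup\Lambda$ is always $(A+1)\mathbf d$-branching.
3. $\Delta((A+1)\mathbf d)\le1/20$.

Let $c=H^*(Hv+e)$, and let $(\Lambda^\tau,g^\tau)$ be the output for shape $\tau$. The merging rule gives

$$\|g-c_{S\cup\Lambda}\|^2\le\sum_\tau\Big(\|(g^\tau-c)_{\Lambda^\tau}\|^2+\|c_{S^\tau\setminus\Lambda^\tau}\|^2\Big).$$

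By Proposition 1,

$$\big(\mathbb E\|g-c_{S\cup\Lambda}\|^2\big)^{1/2}\le\kappa\|Hv+e\|,\qquad \kappa^2=24IJ/\sqrt A. \tag{11}$$

Take $A=(2400IJ)^2$, so that $\kappa=1/10$. Lemma 1, applied to $S\cup\Lambda$, gives the deterministic bounds

$$\|c_{S\cup\Lambda}-v\|\le\tfrac1{10}\|v\|+\sqrt2\|e\|,\qquad \|Hv+e\|\le\sqrt2\|v\|+\|e\|.$$

Together with Equation 11, these imply

$$\big(\mathbb E\|g-v\|^2\big)^{1/2}\le\tfrac14\|v\|+\tfrac74\|e\|.$$

Since $x$ belongs to the model and $\mathcal L$ returns a nearest point,

$$\|x^{i+1}-x\|\le2\|x^i+g-x\|=2\|g-v\|.$$

Remove the conditioning and apply Minkowski's inequality. The root mean square errors then satisfy $\epsilon_{i+1}\le\epsilon_i/2+\tfrac72\|e\|$, with $\epsilon_0=\|x\|$. This proves Equation 5.

It remains to choose the parameters and count operations. Put $R=\lceil3/\varepsilon\rceil$ and $C_0=2(2400^2+1)$.

**Theorem 1(a).** Scan the modes in order. End a block as soon as the product of its $s_j$ exceeds $s^{1/R}$, or when mode $I$ is reached. There are at most $R$ blocks, and each has product at most $Ns^{1/R}$.

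Use this single shape, with $k_l$ equal to twice the product in block $l$, and set $\mathbf d=2\mathbf s$. A union of two $\mathbf s$-branching sets has this shape and is $\mathbf d$-branching, which gives fact 1. Fact 2 holds because branching numbers add under unions. Fact 3 follows from the hypothesis and the choice of $C_0$.

We have $\bar k\le2^Rs$ and $w\le2Ns^{1/R}$. The support of $x^i$ has the chosen shape, so Lemma 4 covers both the search and the residual evaluation. Their cost per round is

$$(2I)^{O(R)}N^6s^{1+3/R}.$$

The projection $\mathcal L$ is the hierarchical thresholding of Roth et al. (2020). Working upwards from the leaves, each node of length $j-1$ keeps the $s_j$ children with the largest retained energy. This is an exact projection, and it takes time linear in the size of the stored tree.

**Theorem 1(b).** Use one block, with $k_1=2s$ and $d_j=2s$. Let $\mathcal L$ keep the $s$ largest entries. The three facts hold as above, and Lemma 4 gives $(2I)^{O(1)}N^3s^4$ per round.

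**Theorem 2(a).** Use the shapes of Lemma 3 with $k=2s$, set $d_j=N_j$, and let $\mathcal L$ keep the $s$ largest entries. Every set is $\mathbf d$-branching and $\Delta=0$, so the three facts hold. By Lemma 4, the reads and all operations other than residual evaluation are bounded per round by

$$JA^{O(R)}N^6s^{1+3/R}\le Fs^{1+\varepsilon}.$$

We evaluate $Hx^i$ by rectangular matrix multiplication, an established device for multipoint evaluation (see Nüsken & Ziegler, 2004). An $h\times h^2$ matrix can be multiplied by an $h^2\times h$ matrix in $O(h^{3.26})$ arithmetic operations. This follows from the bound $\omega(1,1,2)<3.257$ of Le Gall (2012) and the invariance of the exponent under permutations of the three dimensions.

Fix a grid $\Gamma$. Each of its sample sets has at most $q$ points, where $q\le A^2N^2(2s)^{1/R}$. Its size is at most

$$Q=q^2A^{2R+2}2^{R+2}s.$$

Split $\Gamma$ after the shortest initial sequence of blocks whose sample sizes have product at least $\sqrt{|\Gamma|}$. This gives $\Gamma=\Gamma'\times\Gamma''$ with $|\Gamma'|\le q\sqrt Q$ and $|\Gamma''|\le\sqrt Q$. If the split follows mode $a$, the required values are, up to normalization,

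$$\sum_{n\in\operatorname{supp}x^i}\big[x_n^i\,\psi_{n_{\le a}}(u)\big]\,\psi_{n|n_{\le a}}(z),\qquad (u,z)\in\Gamma'\times\Gamma''.$$

This is the product of a $|\Gamma'|\times s$ matrix and an $s\times|\Gamma''|$ matrix. With $h=\lceil\sqrt s\rceil$, it splits into $O(qQ/s)$ products of the above format. Including the formation of the two matrices, the cost is

$$O\big(I(qQ/s)s^{1.63}\big)\le A^{O(R)}N^6s^{1.63+3/R}.$$

Summing over the $J(I+1)$ grids proves the time bound.

**Theorem 2(b).** Use the same shapes with $T=1$ and $A=\lceil(96IJ/\eta^2)^2\rceil$. Then $\kappa\le\eta/2$ in Equation 11. Since $x^0=0$, no residual evaluation is needed, and Lemma 4 gives the stated cost.

By orthonormality, $\|c_{S\cup\Lambda}-x\|\le\|e\|$ and $\|y\|\le\|x\|+\|e\|$. After thresholding,

$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le2\kappa(\|x\|+\|e\|)+2\|e\|\le\eta\|x\|+3\|e\|.$$

∎

## G Proof of Theorem 3

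Define $\psi_n$ as in Section 2; it need no longer have modulus one. The product structure gives

$$\operatorname{avg}_m|\psi_n(m)|\le\lambda^I\ \text{ for every }n,\qquad \operatorname{avg}_n|\psi_n(m)|\le\lambda^I\ \text{ for every }m.$$

Choose $n$ uniformly, and let $x$ be the $n$th coordinate vector times an independent uniform sign. Let the noise cancel every entry of $Hx$ at which $|\psi_n(m)|\le1$, and vanish elsewhere. Then

$$\|e\|^2=\operatorname{avg}_m|\psi_n(m)|^2\,\mathbf 1\{|\psi_n(m)|\le1\}\le\lambda^I.$$

For each fixed $m$, Markov's inequality shows that $y_m\ne0$ with probability at most $\lambda^I$.

Fix the decoder's random choices, and consider the entries it reads when every answer is zero. There are at most $\lambda^{-I}/2$ of them. With probability at least $1/2$ over $n$, all these entries of $y$ vanish, for both signs.

On that event the decoder's output does not depend on the sign, so its squared error, averaged over the sign, is at least one. Averaging over the decoder's random choices shows that some fixed $n$ and sign give $\mathbb E\|\hat x-x\|^2\ge1/2$. ∎
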